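# The Limits of Certified Initialization for Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract:** An initializer for phase retrieval is *certified* if it comes with an error bound valid for every signal that fits the data. We study certification for unit-norm signals and real Gaussian measurements with $m/n\to\alpha$, under a fixed noise channel and a Lipschitz misfit function. With the signal supplied as a reference, we give a scalar variational formula for the misfit that can be certified for all vectors whose correlation with it is at most $c$. A semidefinite program of polynomial size attains this value to any fixed accuracy, for every $\alpha$ and $c$. No polynomial-time algorithm exceeds it, assuming that noisy single-index models with two matched moments cannot be detected from linearly many samples. For interval data we also find, in closed form, the threshold for certifying a positive correlation without any reference. One composite spectral matrix attains this threshold, which is optimal under the same assumption. For exact amplitudes and vanishing tolerance it equals $1/(2-2\sqrt{2/\pi})\approx 2.47$.

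**Keywords:** phase retrieval; spectral method; certification; semidefinite programming; quiet planting

## 1. Introduction

Phase retrieval asks for a signal $x\in\mathbb R^n$ given noisy or quantized versions of the amplitudes $|\langle a_i,x\rangle|$, $i=1,\dots,m$. Non-convex solvers need a starting point correlated with $x$, and they usually take an extreme eigenvector of a matrix

$$M=\frac1m\sum_{i=1}^m w_i\,a_ia_i^{\mathsf T}.\tag{1}$$

The usual theory says that this point is good with high probability. It does not tell the user whether the point computed from a given data set is good, or whether a very different signal explains the same data. We ask how many measurements an efficient algorithm needs to settle these questions with a proof.

### 1.1. Prior Art

The null vector method [1] uses the smallest amplitudes, and the maximal correlation method [2] uses the largest. Luo, Lin and Wang [3] subtract the two resulting matrices, with a coefficient chosen so that $x^{\mathsf T}Mx=0$. This identity holds for *every* exact solution, so their matrix contains an a posteriori error bound. That observation is our starting point.

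For estimation, matrices of the form (1) are well understood. Lu and Li [4] found their asymptotic accuracy. Mondelli and Montanari [5] found the weak recovery threshold, which is $m/n=1/2$ in the real noiseless case. The optimal weights are given in [6]. These results do not concern certification. PhaseLift does provide certificates once $m/n$ exceeds a large constant [7], and its exact recovery transition for noiseless data is studied in [8].

The closest work on certification is by Bandeira, Kunisky and Wein [9]. They introduced spectral quiet planting and showed, conditionally, that the eigenvalue bound cannot be improved for the Sherrington–Kirkpatrick Hamiltonian. Montanari and Zhou studied which distributions of projections of a Gaussian sample *exist* [10] and which can be *found* by message passing [11]. We characterize what can be efficiently *excluded*.

### 1.2. This Work

Theorem 1 gives a curve $\Lambda_\alpha(c)$. It is the largest misfit that can be certified in polynomial time for all unit vectors whose correlation with $x$ is at most $c$, when $x$ is given as the reference. A certifier attaining it is constructed unconditionally, and it tolerates an inexact reference. Its optimality is conditional on Hypothesis H below. The theorem covers all oversampling ratios and all Lipschitz misfits, including those that are not even.

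Theorem 2 treats initializers that receive no reference. Suppose each observation places the amplitude in an interval $[\underline b,\overline b]$, and the misfit tolerance is $\delta$. Put

$$\kappa^2=\mathbb E(1-\overline b)_+^2+\mathbb E(\underline b-1)_+^2.\tag{2}$$

For $0<\delta<\kappa$, a composite matrix certifies a positive correlation when $\alpha>(\kappa-\delta)^{-2}$. Below this ratio no choice of weights does so, and under Hypothesis H no efficient algorithm does. The two terms of (2) come from the small and the large amplitudes. Thus the two sources of information combined in [3] add exactly.

The proofs use four known ideas:

- Gordon's comparison inequality [12], applied as in [10];
- correlation rounding [13];
- Bolthausen's iteration [14], in a role similar to the first stage of [11];
- planting near a spectral edge [9].

The main new step is to show that rounding and planting lead to the same two constraints, one on a mean and one on a covariance.

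### 1.3. Article Organization and Notations

Section 2 formulates the methods and Section 3 proves the results. Section 4 evaluates the thresholds. Two auxiliary proofs are placed in the Appendices.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. A *standard* matrix has independent $\mathcal N(0,1)$ entries. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, where $m=\lfloor\alpha n\rfloor$.

Running times refer to the real-number model. Gaussian sampling, matrix factorizations and bounded semidefinite programs of polynomial size count as polynomial time. So do evaluating the misfit and sampling the channel.

## 2. The Formulation of the Certification Methods

Let $x$ be uniform on the unit sphere, and let $A$ be an independent standard matrix with rows $a_i^{\mathsf T}$. Put $s_i=\langle a_i,x\rangle$. Each observation $y_i$ is drawn independently from a fixed channel with input $s_i$, and $(s,y)$ denotes a generic pair.

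A *misfit* is a function $\varphi(y,t)\ge0$ that is 1-Lipschitz in $t$. We assume one of the following:

- $y$ takes finitely many values; or
- $y\in\mathbb R^p$, $\mathbb E|y|^2<\infty$, and $\varphi$ is also 1-Lipschitz in $y$.

Set

$$L(z)=\Big(\frac1m\sum_{i=1}^m\varphi(y_i,\langle a_i,z\rangle)^2\Big)^{1/2}.$$

A unit vector $z$ is *$\delta$-consistent* if $L(z)\le\delta$. We speak of *interval data* when $\varphi(y,t)=\operatorname{dist}(|t|,I_y)$ for closed intervals $I_y=[\underline b,\overline b]\subset[0,\infty)$, possibly unbounded. In that case (2) reads $\kappa^2=\mathbb E\operatorname{dist}(1,I_y)^2$.

**Definition 1.** A *certified initializer* maps $(A,y)$ to a unit vector $\hat x$ and a number $\rho\in[0,1]$ such that $\langle z,\hat x\rangle^2\ge\rho$ for every $\delta$-consistent $z$. A *certifier at level $c$* maps $(A,y)$ and a unit reference vector $u$ to a number

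$$B\le\min\{L(z):|z|=1,\ |\langle z,u\rangle|\le c\}.$$

Both guarantees must hold for **every** input, whether or not it follows the model.

If $B>\delta$, the certifier has proved that every $\delta$-consistent vector has correlation greater than $c$ with $u$.

### 2.1. The Certified Composite Initializer

Let $I\subset[0,\infty)$ be a closed interval and let $p$ be its point nearest to $1$. For $0<\theta<1$, put $r=1+\theta(p-1)$ and $w=1/r-1$. The function $q\mapsto\operatorname{dist}(\sqrt q,I)^2$ is convex. Its derivative at $q=r^2$ is $1-p/r=w(1-\theta)/\theta$. Hence

$$\operatorname{dist}(R,I)^2\ge(1-\theta)^2(p-1)^2+\frac{1-\theta}{\theta}\,w\,(R^2-r^2)\qquad(R\ge0).\tag{3}$$

---

**Algorithm 1:** The certified composite initializer.

**Input:** $A$, intervals $I_{y_i}$, tolerance $\delta$.

1. Let $p_i$ be the point of $I_{y_i}$ nearest to $1$, and $\hat\kappa^2=m^{-1}\sum_i(p_i-1)^2$. If $\hat\kappa^2\le n/m$, return any unit vector and $\rho=0$.
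2. Set $\theta=\sqrt{n/m}/\hat\kappa$, $r_i=1+\theta(p_i-1)$ and $w_i=1/r_i-1$.
3. Compute the two smallest eigenvalues $\lambda_1\le\lambda_2$ of (1), and a unit eigenvector $\hat x$ for $\lambda_1$.
4. Set $\bar\lambda=m^{-1}\sum_iw_ir_i^2-\frac{\theta}{1-\theta}\big((1-\theta)^2\hat\kappa^2-\delta^2\big)$.

**Output:** $\hat x$ and $\rho=\min\{1,(\lambda_2-\bar\lambda)/(\lambda_2-\lambda_1)\}$ if $\lambda_2>\bar\lambda$. Otherwise, $\hat x$ and $\rho=0$.

---

Small amplitudes receive positive weights and large amplitudes receive negative weights, as in [3]. Averaging (3) gives $z^{\mathsf T}Mz\le\bar\lambda$ for every $\delta$-consistent $z$. Also, $z^{\mathsf T}Mz\ge\lambda_2-(\lambda_2-\lambda_1)\langle z,\hat x\rangle^2$. Therefore Algorithm 1 is a certified initializer. If $\lambda_1=\lambda_2>\bar\lambda$, there is no consistent vector, and we read the quotient as $+\infty$.

### 2.2. The General Certifier

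Fix a mesh $\varepsilon>0$ and an integer $\ell\ge0$, called the *order*. For each $i$, let $\gamma$ range over the points of $\varepsilon\mathbb Z$ with $|\gamma|\le|a_i|+\varepsilon$. The unknowns are linear functionals $\mu$ and $\mu_{i\gamma}$ on polynomials in $z$ of degree at most $2\ell+2$. The constraints are

$$\begin{gathered}
\mu(1)=1,\qquad \sum_\gamma\mu_{i\gamma}=\mu,\qquad \mu_{i\gamma}(f^2)\ge0,\qquad \mu_{i\gamma}\big((|z|^2-1)f\big)=0,\\
\mu_{i\gamma}\big((\varepsilon^2-(\langle a_i,z\rangle-\gamma)^2)f^2\big)\ge0,\qquad \mu\big((c^2-\langle u,z\rangle^2)f^2\big)\ge0,
\end{gathered}\tag{4}$$

for all polynomials $f$ that respect the degree bound.

---

**Algorithm 2:** The general certifier.

**Input:** $A,y,u,c,\varepsilon,\ell$.

1. If $\max_i|a_i|>2\sqrt n$, return $B=0$.
2. Minimize $\mathcal J=m^{-1}\sum_{i,\gamma}\mu_{i\gamma}(1)\,\varphi(y_i,\gamma)^2$ subject to (4).

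**Output:** $B=\sqrt{\min\mathcal J}-\varepsilon$.

---

For fixed $\varepsilon$ and $\ell$, this is a bounded semidefinite program of polynomial size. Given a unit $z$ with $|\langle z,u\rangle|\le c$, let $\mu$ be evaluation at $z$. For each $i$, assign all of $\mu$ to a grid point nearest to $\langle a_i,z\rangle$. This point is feasible and has $\sqrt{\mathcal J}\le L(z)+\varepsilon$. Thus Algorithm 2 is a certifier.

### 2.3. The Limiting Curve and the Hardness Assumption

**Definition 2.** Consider numbers $c_0\in\mathbb R$ and $\sigma,\tau\ge0$ with $c_0^2+\sigma^2+\tau^2=1$. Consider also random variables $g,t,Z$ and $R\ge0$, defined jointly with $(s,y)$. This tuple is *admissible* if the following hold:

1. $g\sim\mathcal N(0,1)$ is independent of $(s,y)$.
2. Given $(s,y,g,t,R)$, the variable $Z$ has mean $0$ and variance $1$.
3. The two constraints
$$\|t-\sigma g\|_2\le\frac{\sigma}{\sqrt\alpha},\qquad\|R-\tau\|_2\le\frac{\tau}{\sqrt\alpha}\tag{5}$$
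are satisfied.

Its *cost* is $\|\varphi(y,c_0s+t+RZ)\|_2$. Let $\Lambda_\alpha(c)$ be the infimum of the costs of admissible tuples with $|c_0|\le c$.

The function $\Lambda_\alpha$ is finite and nonincreasing. The variable $t$ describes the part of a competing solution that an algorithm can locate. The term $RZ$ describes a hidden part, of which only the conditional variance is constrained.

Our lower bounds rest on the following testing problem. Fix a random *type* $\iota$ with finitely many values and a noise level $\beta\in(0,1]$. For each type, let $\nu_\iota$ be the law of $\sqrt{1-\beta^2}\,Z_\iota+\beta g'$. Here $Z_\iota$ is finitely supported with mean $0$ and variance $1$, and $g'$ is an independent standard normal variable. One observes independent pairs $(\iota,h)$ with $h\in\mathbb R^k$.

- *Null case:* $h\sim\mathcal N(0,I_k)$ is independent of $\iota$.
- *Planted case:* a uniform unit vector $\xi$ is drawn once. Given $\iota$, we have $\langle h,\xi\rangle\sim\nu_\iota$, and $h$ is independently standard normal on $\xi^\perp$.

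**Hypothesis H.** *For every such model and every constant $C$, each randomized polynomial-time test that uses $\lfloor Ck\rfloor$ samples has advantage $o(1)$ as $k\to\infty$. The test may use advice of polynomial length.*

This is a noisy single-index model with generative exponent at least three. The evidence in [15] indicates that order $k^{3/2}$ samples are necessary, which is much more than we assume. The noise is included to exclude lattice methods [16]. Appendix B verifies that polynomials of degree up to a small multiple of $k$ have vanishing advantage. The hypothesis itself is unproved.

## 3. Theoretical Analysis

Use coordinates in which $x=e_1$, and write $a_i=(s_i,d_i)$. The matrix $D$ with rows $d_i^{\mathsf T}$ is a standard $m\times N$ matrix, $N=n-1$, and is independent of $(s_i,y_i)_{i\le m}$.

Section 3.1 shows that every mean, and every covariance of small operator norm, approximately satisfies (5). Section 3.2 reduces solutions of (4) to that case. Section 3.3 hides any admissible tuple in an instance that looks Gaussian. Section 3.4 states and proves the main results.

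### 3.1. Analysis of Each Component

We use the following form of Gordon's min–max inequality [12]. For a closed set $\mathcal S\subset\mathbb R^m$ and independent standard vectors $\mathbf g\in\mathbb R^m$, $\mathbf h\in\mathbb R^N$,

$$\Pr(Dz\in\mathcal S\text{ for some unit }z)\le2\Pr\big(\operatorname{dist}(\mathbf g,\mathcal S)\le|\mathbf h|\big).\tag{6}$$

It results from comparing $\min_{z,\,v\in\mathcal S}\max_{|p|=1}p^{\mathsf T}(Dz-v)$ with the same expression in which $p^{\mathsf T}Dz$ is replaced by $\mathbf g^{\mathsf T}p+\mathbf h^{\mathsf T}z$.

#### 3.1.1. The Mean

**Lemma 1** (cf. [10]). *Let $\omega_i$ be a fixed, finitely valued function of $(s_i,y_i)$, and let $\varepsilon>0$. W.h.p., for every $v\in\mathbb R^N$, the empirical law of $(\omega_i,\langle d_i,v\rangle)$ has a realization $(\omega,t)$ and a standard normal $g$, independent of $\omega$, such that*

$$\big\|t-|v|g\big\|_2\le|v|(\alpha^{-1/2}+\varepsilon).$$

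**Proof.** Condition on the labels. For $p\in\mathbb R^m$, take in each label class the squared 2-Wasserstein distance between the empirical law of the entries of $p$ and $\mathcal N(0,1)$. Let $\mathcal W(p)^2$ be the average of these, weighted by class size. Then $\mathcal W$ is $m^{-1/2}$-Lipschitz, and $\mathcal W(\mathbf g)\to0$ in probability. Apply (6) to $\mathcal S=\{\mathcal W\ge\alpha^{-1/2}+\varepsilon\}$ and rescale by $|v|$. ∎

#### 3.1.2. The Covariance

**Lemma 2.** *Let $r_i>0$ be deterministic, with $\sum_i(r_i-1)^2=O(m)$, and put $w_i=1/r_i-1$. With probability $1-O(m^{-1/3})$,*

$$\lambda_{\min}\Big(\sum_iw_id_id_i^{\mathsf T}\Big)\ge\sum_iw_ir_i^2+\sum_i(r_i-1)^2-N-m^{2/3}.\tag{7}$$

**Proof.** The right side equals $\sum_i(1-r_i)-N-m^{2/3}$. Let $\mathcal S$ consist of the $p$ for which $\sum_iw_ip_i^2$ is at most this number. Since

$$\min_p\,[\,w_ip^2+(p-g_i)^2\,]=(1-r_i)g_i^2,$$

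we have

$$\operatorname{dist}(\mathbf g,\mathcal S)^2\ge\sum_i(1-r_i)(g_i^2-1)+N+m^{2/3}.$$

Now apply (6) and Chebyshev's inequality. ∎

**Lemma 3.** *For every $\varepsilon>0$ there is $\eta>0$ such that the following holds w.h.p. For every $\Sigma\succeq0$ with $\operatorname{tr}\Sigma=\tau^2\le1$ and $\|\Sigma\|\le\eta$, the vector $\mathbf R$ with entries $(d_i^{\mathsf T}\Sigma d_i)^{1/2}$ satisfies*

$$|\mathbf R-\tau\mathbf 1|\le\tau\sqrt N+\varepsilon\sqrt m.$$

**Proof.** W.h.p. $\|D\|\le C\sqrt m$, with $C=C(\alpha)$, and then $|\mathbf R|\le C\tau\sqrt m$. This settles the case $\tau\le\varepsilon/(C+1)$. After rescaling $\Sigma$ and decreasing $\eta$, it suffices to treat $\tau=1$.

Fix $p\in[0,\infty)^m$ with $|p|\le C\sqrt m$ and $|p-\mathbf 1|\ge\sqrt N+\frac34\varepsilon\sqrt m$. Let $F_p(D)$ be the minimum of $|\mathbf R-p|$ over the allowed $\Sigma$ of trace one.

Take $\theta=\sqrt N/|p-\mathbf 1|$, which is less than one and bounded away from zero. Put $r_i=1+\theta(p_i-1)$, so that $\sum_i(r_i-1)^2=N$. On the event (7), every $\Sigma$ of trace one satisfies $\sum_iw_i(R_i^2-r_i^2)\ge-m^{2/3}$. Summing (3) with $I=\{p_i\}$ gives

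$$|\mathbf R-p|^2\ge\big(|p-\mathbf 1|-\sqrt N\big)^2-O(m^{2/3}).$$

For large $m$, the median of $F_p$ is therefore at least $\frac12\varepsilon\sqrt m$, uniformly in $p$.

Since $R_i=|\Sigma^{1/2}d_i|$, the function $F_p$ is $\sqrt\eta$-Lipschitz in the Frobenius norm. Gaussian concentration yields

$$\Pr\big(F_p\le\tfrac14\varepsilon\sqrt m\big)\le\exp\big(-\varepsilon^2m/(32\eta)\big).$$

The set $\{p\ge0:|p|\le C\sqrt m\}$ has a $\frac14\varepsilon\sqrt m$-net with at most $(1+8C/\varepsilon)^m$ points. If some $\mathbf R$ violates the lemma, its nearest net point $p$ is of the kind just considered, and $F_p\le\frac14\varepsilon\sqrt m$. A union bound finishes the proof when $\eta$ is small. ∎

#### 3.1.3. Stability of the Curve

Given $\varepsilon>0$, choose a finitely valued function $\omega=(\bar s,\bar y)$ of $(s,y)$, with boxes as cells, such that $\|s-\bar s\|_2+\|y-\bar y\|_2\le\varepsilon$. If $y$ is finitely valued, take $\bar y=y$.

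**Lemma 4.** *(a) Replacing $(s,y)$ by $(\bar s,\bar y)$ in Definition 2 changes $\Lambda_\alpha(c)$ by at most $\varepsilon$.*

*(b) Suppose a tuple is admissible except that it violates the inequalities (5) by $\varepsilon_1$ and $\varepsilon_2$. Then its cost is at least $\Lambda_\alpha(|c_0|)-\varepsilon_1-\varepsilon_2$.*

**Proof.** (a) A tuple admissible for $(s,y)$ is admissible for $\omega$. Conversely, given a tuple for $\omega$, draw $(s,y)$ conditionally on $\omega$ and independently of the other variables. In both directions the cost changes by at most $\varepsilon$.

(b) Move $t$ along the segment towards $\sigma g$, and $R$ along the segment towards $\tau$, until (5) holds. This changes $t+RZ$ by at most $\varepsilon_1+\varepsilon_2$ in $L^2$. ∎

### 3.2. Lower Bound of the Certified Value

For a solution of (4), define its mean $v=\mu(z)$ and its covariance $\Sigma=\mu(zz^{\mathsf T})-vv^{\mathsf T}$. Then $\Sigma\succeq0$, $|v|^2+\operatorname{tr}\Sigma=1$ and $|\langle v,u\rangle|\le c$.

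**Lemma 5.** *For every mesh $\varepsilon\in(0,1)$ there is $\eta>0$ such that, w.h.p., every solution of (4) with $\|\Sigma\|\le\eta$ satisfies*

$$\sqrt{\mathcal J}\ge\Lambda_\alpha(|\langle v,x\rangle|)-C\varepsilon.$$

*Here $C$ is absolute, and the event does not depend on $u$, $c$ or $\ell$.*

**Proof.** Restrict $\mu_{i\gamma}$ to quadratic polynomials in $\langle a_i,z\rangle$. If $\mu_{i\gamma}(1)=0$, then (4) forces this restriction to vanish. Otherwise it is the moment functional of a finite measure. Mixing these measures over $\gamma$ gives a random variable $U_i$ with three properties:

- its mean is $\langle a_i,v\rangle$;
- its standard deviation is $\tilde R_i=|\Sigma^{1/2}a_i|$;
- it is within $\varepsilon$ in $L^2$ of a grid variable that equals $\gamma$ with probability $\mu_{i\gamma}(1)$.

For a uniformly random index $i$, it follows that $\sqrt{\mathcal J}\ge\|\varphi(y_i,U_i)\|_2-\varepsilon$.

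Write $v=(c_0,v')$, $\sigma=|v'|$ and $\tau^2=\operatorname{tr}\Sigma$. Then $U_i=c_0s_i+t+\tilde R_iZ$, where $t=\langle d_i,v'\rangle$ and $Z$ is standardized given $i$. Where $\tilde R_i=0$, let $Z$ be a random sign. Lemma 1, applied to the labels $\omega_i$, supplies $g$. We draw $g$ conditionally independently of $Z$ given $i$. The first inequality in (5) then holds up to $\varepsilon$.

Let $\Sigma'$ be the block of $\Sigma$ on $x^\perp$. We have

$$\big|\tilde R_i-(d_i^{\mathsf T}\Sigma'd_i)^{1/2}\big|\le\sqrt\eta\,|s_i|,\qquad\big|\tau-(\operatorname{tr}\Sigma')^{1/2}\big|\le\sqrt\eta.$$

For $\eta\le\varepsilon^2$ small enough, Lemma 3 gives the second inequality in (5) up to $C\varepsilon$.

Finally, replace $(s_i,y_i)$ by $\omega_i$, at a cost of $\varepsilon+o(1)$. Reweight the finitely many label classes by factors $1+o(1)$ so that $\omega$ has its population law. Lemma 4 now gives the claim. ∎

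**Lemma 6.** *For $\ell\ge1$, every solution of (4) of order $\ell$, restricted to degree two, is a finite mixture of solutions of order $0$ with $\mathbb E\|\Sigma\|^2\le1/\ell$.*

**Proof.** Let $e$ be a top unit eigenvector of $\Sigma$. On the sphere, the two sums of squares $|z\pm e|^2/4$ equal $(1\pm\langle z,e\rangle)/2$, and they add to one. Multiply the argument of every functional by one of them and normalize. This gives two solutions of order $\ell-1$. Their mixture, with weights $(1\pm\langle v,e\rangle)/2$, is the restriction of the original solution. A branch of weight zero is discarded, in which case $\Sigma=0$.

The new means are

$$v_\pm=v\pm\frac{\Sigma e}{1\pm\langle v,e\rangle},\qquad\text{so}\qquad\mathbb E|v_\pm|^2\ge|v|^2+\|\Sigma\|^2.$$

Repeat this $\ell$ times, choosing $e$ anew on each branch. All means have norm at most one. Hence $\mathbb E\|\Sigma\|^2\le1/\ell$ at one of the stages $0,\dots,\ell-1$. ∎

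### 3.3. Hiding an Admissible Tuple

The next lemma is a block form of Gaussian bidiagonalization. It is proved in Appendix A.

**Lemma 7.** *Let $Kk\le\min(m,N')$, and let $G_1,\dots,G_K$ be standard $m\times k$ matrices. Let $Q_l$ be an $m\times k$ isometry, orthogonal to $Q_1,\dots,Q_{l-1}$, that depends only on $G_1,\dots,G_{l-1}$ and on auxiliary variables. Put*

$$\Pi_l=I-\sum_{j\le l}Q_jQ_j^{\mathsf T},\qquad C_l=Q_lS_l+\Pi_lG_l,$$

*where $S_l\succeq0$ and $S_l^2$ is a $k\times k$ Wishart matrix with $N'-(l-1)k$ degrees of freedom. Let $G_\infty$ be a standard $m\times(N'-Kk)$ matrix, and let $O$ be Haar orthogonal. Suppose that the $G_l$, the $S_l$, $G_\infty$, $O$ and the auxiliary variables are independent. Then*

$$[C_1,\dots,C_K,\Pi_KG_\infty]\,O$$

*is a standard $m\times N'$ matrix, independent of the auxiliary variables.*

**Proposition 1.** *Fix an admissible tuple of cost $\lambda$, and $\varepsilon>0$. There are a model $(\iota,\nu_\iota)$ as in Hypothesis H and a constant $\zeta_0>0$ with the following property.*

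*Whenever $k/m\to\zeta\in(0,\zeta_0]$, there is a polynomial-time procedure that draws $x$ and independent types $\iota_1,\dots,\iota_m$, and then reads an $m\times k$ matrix $H$. It returns data $(A,y)$, a vector $v$, a number $\tau_*\ge0$, an $n\times k$ isometry $E$ and the indicator of an event $\mathcal E$. The vectors $x$, $v$ and the columns of $E$ are orthogonal, and $c_0^2+|v|^2+\tau_*^2=1$. Moreover:*

*(a) If $H$ is an independent standard matrix, then $(A,y,x)$ follows the measurement model, and $\mathcal E$ holds w.h.p.*

*(b) Suppose $\xi$ is a unit vector and, given the variables drawn before $H$, the entries of $H\xi$ are independent with laws $\nu_{\iota_i}$. Then, w.h.p., either $\mathcal E$ fails or*

$$L(c_0x+v+\tau_*E\xi)\le\lambda+\varepsilon.$$

*If $c_0=\sigma=0$, then $v=0$ and $\tau_*=1$.*

**Proof.** Let $\varepsilon_1$ be a small absolute multiple of $\varepsilon$. Pass to finite labels $\omega$ as in Lemma 4, increasing the cost by at most $\varepsilon_1$.

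*Step 1: separating the part that can be computed.* Using an independent Brownian bridge, write $\sigma g=\mathsf B_{\sigma^2}$ for a Brownian motion $\mathsf B$ independent of $\omega$. Define

$$\Delta=t-\sigma g,\qquad\Delta_q=\mathbb E[\Delta\mid\omega,\ \mathsf B_r,\ r\le q],\qquad F(q)=\mathbb E\Delta_q^2.$$

The variable $\Delta_q$ is a function of $(\omega,\mathsf B_q)$. The function $F$ is nondecreasing, and $\alpha F\le\sigma^2$ by (5). Hence the sequence

$$q_0=0,\qquad q_{j+1}=\alpha F(q_j)$$

is nondecreasing and bounded by $\sigma^2$. Choose $J\ge0$ with $q_0<\dots<q_J$ and $q_{J+1}-q_J\le\alpha\varepsilon_1^2$.

With the convention $\Delta_{q_{-1}}=0$, define for $1\le j\le J$

$$g_j=\frac{\mathsf B_{q_j}-\mathsf B_{q_{j-1}}}{\sqrt{q_j-q_{j-1}}},\qquad\delta_j=\Delta_{q_{j-1}}-\Delta_{q_{j-2}}.$$

Each $\delta_j$ is a function of $(\omega,g_1,\dots,g_{j-1})$. The $\delta_j$ are martingale increments, so they are orthogonal, and

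$$\mathbb E\delta_j^2=(q_j-q_{j-1})/\alpha.\tag{8}$$

Put

$$T=\sum_{j=1}^J\big(\sqrt{q_j-q_{j-1}}\,g_j+\delta_j\big),\qquad\tau_*^2=\sigma^2+\tau^2-q_J,$$

$$W=\big(\mathsf B_{\sigma^2}-\mathsf B_{q_J}+\tau Z\big)+\big(\Delta-\Delta_{q_J}+(R-\tau)Z\big).\tag{9}$$

Then $t+RZ-T-W=\Delta_{q_J}-\Delta_{q_{J-1}}$, which has $L^2$ norm at most $\varepsilon_1$.

Given $(\omega,g_1,\dots,g_J)$, the variable $W$ is centered, and the first bracket in (9) has second moment $\tau_*^2$. The second bracket has unconditional second moment

$$\mathbb E\Delta^2-F(q_J)+\mathbb E(R-\tau)^2\le\frac{\sigma^2+\tau^2-q_{J+1}}{\alpha}\le\frac{\tau_*^2}{\alpha}.\tag{10}$$

*Step 2: choosing the types.* Let $\iota$ record $\omega$ and the cell containing $(g_1,\dots,g_J)$ in a finite partition into boxes. Choose the partition so that $\|T-T_\iota\|_2\le\varepsilon_1$ for suitable constants $T_\iota$. Put $R_\iota^2=\mathbb E[W^2\mid\iota]$. The conditional triangle inequality in (9), together with (10), gives

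$$\|R_\iota-\tau_*\|_2\le\tau_*/\sqrt\alpha.\tag{11}$$

Also $\mathbb E[W\mid\iota]=0$. In each type, approximate $W/R_\iota$ by a standardized, finitely supported variable and add a little Gaussian noise. If $R_\iota=0$, start from a random sign. This produces laws $\nu_\iota$ of the required form, and a variable $Z'$ with conditional law $\nu_\iota$, such that $\|W-R_\iota Z'\|_2\le\varepsilon_1$. Therefore

$$\|\varphi(\bar y,c_0\bar s+T_\iota+R_\iota Z')\|_2\le\lambda+4\varepsilon_1.\tag{12}$$

The left side depends only on the law of $(\iota,Z')$.

*Step 3: generating the mean.* Draw $x$, the pairs $(s_i,y_i)$, and standard vectors $\mathbf g_1,\dots,\mathbf g_J\in\mathbb R^m$. These determine the types row by row. Let $\boldsymbol\delta_j\in\mathbb R^m$ be the vector of row-wise values of $\delta_j$.

Generate $D$ by Lemma 7 with block size one, $N'=N$, $G_j=\mathbf g_j$ and $Q_j$ proportional to $\Pi_{j-1}\boldsymbol\delta_j$. The matrix $G_\infty$ is specified in Step 4. Set

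$$v=O^{\mathsf T}\sum_{j\le J}\sqrt{q_j-q_{j-1}}\,e_j\in\mathbb R^N=x^\perp.$$

By the law of large numbers, the $\boldsymbol\delta_j$ are asymptotically orthogonal, with norms given by (8). Also $S_j/\sqrt N\to1$ and $|(I-\Pi_j)\mathbf g_j|=O_P(1)$. It follows that

$$\sqrt{q_j-q_{j-1}}\,C_j=\boldsymbol\delta_j+\sqrt{q_j-q_{j-1}}\,\mathbf g_j+o_P(\sqrt m).$$

To make the procedure computable, replace the finitely many functions $\delta_j$ by sufficiently close step functions. Lemma 7 remains exact under this change. W.h.p. we obtain

$$\big|Dv-(T_{\iota_i})_{i\le m}\big|\le2\varepsilon_1\sqrt m.\tag{13}$$

The vector $Dv$ does not depend on $G_\infty$.

*Step 4: generating the hidden part.* We construct $G_\infty$ and $E$ from $H$, and define

$$\mathcal E=\big\{\|\tau_*AE-\operatorname{diag}(R_{\iota_i})H\|\le\varepsilon_1\sqrt m\big\}.\tag{14}$$

If any operation below is undefined, we declare that $\mathcal E$ fails. If $\tau_*=0$, then every $R_\iota=0$, so an independent standard $G_\infty$ and any suitable $E$ will do. Otherwise put $\chi_\iota=R_\iota/\tau_*-1$ and $\mathsf X=\operatorname{diag}(\chi_{\iota_i})$.

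Suppose first that $\mathbb E\chi^2>0$. Let $N'=\min\{\lfloor m\,\mathbb E\chi^2\rfloor,N-J\}$. By (11), $N'/m\to\mathbb E\chi^2$. Fix a large $K$, draw standard $m\times k$ matrices $G_0,G_1',\dots,G_K'$, and set

$$G_l=\frac{H}{\sqrt K}+G_l'-\frac1K\sum_{j=1}^KG_j',\qquad1\le l\le K.$$

Then $\sum_{l=1}^KG_l/\sqrt K=H$. In case (a), the matrices $G_0,\dots,G_K$ are independent and standard.

Apply Lemma 7 a second time to generate an $m\times N'$ matrix $\Gamma$. Take $Q_l$ to be the polar factor of $\Pi_{l-1}\mathsf XG_{l-1}$. Here $G_0$ and the previously drawn variables of Step 3 are auxiliary. Use $\Gamma$ as the first $N'$ columns of the matrix $G_\infty$ in Step 3, and fill the remaining columns independently. In case (a), $G_\infty$ is standard and independent of the other variables of Step 3. So $(A,y,x)$ has exactly the required law.

It remains to verify $\mathcal E$ in case (a). In the following estimates, $Q_l$, $S_l$, $\Pi_l$ and $C_l$ refer to the second application of Lemma 7. The standard singular value and covariance bounds for Gaussian matrices [17] give three facts w.h.p.:

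- The matrix $\mathsf X[G_0,\dots,G_{K-1}]/\sqrt{N'}$ is within $O_K(\sqrt\zeta)$ of an isometry. Hence $\|Q_l-\mathsf XG_{l-1}/\sqrt{N'}\|=O_K(\sqrt\zeta)$.
- We have $\|S_l-\sqrt{N'}I\|=O_K(\sqrt k)$.
- Since $\Pi_l$ is independent of $G_l$ and has corank at most $Kk$, we have $\|(I-\Pi_l)G_l\|=O_K(\sqrt k)$.

Thus $C_l=G_l+\mathsf XG_{l-1}+O_K(\sqrt k)$ in operator norm.

Let $O'$ be the Haar matrix of this second application, and let $E'=O'^{\mathsf T}[I_k,\dots,I_k,0]^{\mathsf T}/\sqrt K$, with $K$ identity blocks. Then $E'$ is an isometry, and

$$\Gamma E'=\frac1{\sqrt K}\sum_{l=1}^KC_l=(I+\mathsf X)H+\frac{\mathsf X(G_0-G_K)}{\sqrt K}+O_K(\sqrt k).\tag{15}$$

Embed $E'$ in the coordinates occupied by $\Gamma$ and multiply by $O^{\mathsf T}$ from Step 3. This gives an isometry $E$, orthogonal to $x$ and $v$, with $AE=\Pi\,\Gamma E'$. Here $\Pi$ is the final projection of Step 3. It has corank $J$ and is independent of $H$, so it changes $(I+\mathsf X)H$ by $O(\sqrt k)$ in operator norm.

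The total error in (14) is consequently at most $C\sqrt{m/K}+C_K\sqrt k$. Choose $K$ large and then $\zeta_0$ small. This proves (a).

If $\mathbb E\chi^2=0$, use $H$ itself as the first $k$ columns of $G_\infty$. Only the error caused by $\Pi$ remains.

*Step 5: the planted vector.* In case (b), let $z=c_0x+v+\tau_*E\xi$. On $\mathcal E$, (13) and (14) show that $Az$ is within $3\varepsilon_1\sqrt m$ of the vector with entries

$$c_0s_i+T_{\iota_i}+R_{\iota_i}(H\xi)_i.$$

The law of large numbers and (12) give $L(z)\le\lambda+9\varepsilon_1$ w.h.p. on $\mathcal E$. This proves (b). If $c_0=\sigma=0$, then $t=0$ and $J=0$, which gives the last assertion. ∎

### 3.4. Main Results

**Theorem 1** (The certifiable misfit). *Consider the real Gaussian model of Section 2. Fix $\alpha>0$, $c\in[0,1]$ and $\varepsilon>0$.*

*(i) There are a fixed mesh and a fixed order for which Algorithm 2 satisfies, w.h.p. and simultaneously for all unit reference vectors $u$,*

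$$B\ge\Lambda_\alpha(c+|u-x|)-\varepsilon.$$

*(ii) Assume Hypothesis H. Every polynomial-time certifier at level $c$, given the reference $u=x$, satisfies*

$$\Pr\big(B\ge\Lambda_\alpha(c)+\varepsilon\big)\to0.$$

In particular, with reference $x$, the statement "every $\delta$-consistent vector has correlation greater than $c$ with $x$" can be proved efficiently when $\Lambda_\alpha(c)>\delta$. Under Hypothesis H, it cannot when $\Lambda_\alpha(c)<\delta$.

**Proof.** (i) Use a mesh $\varepsilon_1$ and the corresponding $\eta$ from Lemma 5. W.h.p. Algorithm 2 does not stop in its first step. Decompose an optimal solution by Lemma 6. The components with $\|\Sigma\|>\eta$ have total weight at most $1/(\ell\eta^2)$. Every component satisfies $|\langle v,x\rangle|\le c+|u-x|$. The objective is linear and nonnegative, so

$$\min\mathcal J\ge\Big(1-\frac1{\ell\eta^2}\Big)\big(\Lambda_\alpha(c+|u-x|)-C\varepsilon_1\big)_+^2.$$

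Take $\varepsilon_1$ small and then $\ell$ large.

(ii) Choose an admissible tuple with $|c_0|\le c$ and cost less than $\Lambda_\alpha(c)+\varepsilon/3$. Apply Proposition 1 with accuracy $\varepsilon/3$ and $k=\lfloor\zeta_0m\rfloor$.

Given $2m=O(k)$ samples of the testing problem, assign to row $i$ an unused sample of type $\iota_i$. W.h.p. enough samples of every type are available. Their vectors $h$ form the rows of $H$. Run the procedure and then the certifier. Accept if $\mathcal E$ holds and $B\ge\Lambda_\alpha(c)+\varepsilon$.

In the planted case, part (b) and Definition 1 make the acceptance probability $o(1)$. In the null case, part (a) makes it $\Pr(B\ge\Lambda_\alpha(c)+\varepsilon)-o(1)$. If this stayed bounded away from zero along a subsequence, then giving $n$ as advice would contradict Hypothesis H. ∎

**Theorem 2** (The threshold for certified initialization). *Consider interval data in the same model, with $\kappa$ as in (2). Then*

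$$\Lambda_\alpha(0)=(\kappa-\alpha^{-1/2})_+.$$

*(i) Suppose $0\le\delta<\Lambda_\alpha(0)$. Put $\theta=1/(\kappa\sqrt\alpha)$ and $\Theta=\frac{\theta}{1-\theta}(\Lambda_\alpha(0)^2-\delta^2)$. Algorithm 1 returns, w.h.p.,*

$$\rho\ge\frac{\Theta}{\Theta+\frac14+(1+\alpha^{-1/2})^2}-o(1).$$

*(ii) Suppose $\delta>\Lambda_\alpha(0)$. W.h.p. there is $X\succeq0$ with $\operatorname{tr}X=1$, $Xx=0$, $\|X\|=O(1/n)$ and*

$$\frac1m\sum_i\operatorname{dist}\big((a_i^{\mathsf T}Xa_i)^{1/2},I_{y_i}\big)^2\le\delta^2.\tag{16}$$

*(iii) Suppose $\delta>\Lambda_\alpha(0)$ and assume Hypothesis H. Every polynomial-time certified initializer has $\rho\to0$ in probability.*

Part (ii) is unconditional. Any certificate obtained by summing lower bounds that are affine in $\langle a_i,z\rangle^2$, as in (3), remains valid when $zz^{\mathsf T}$ is replaced by $X$. It can therefore give only $\rho\le\hat x^{\mathsf T}X\hat x=O(1/n)$. This applies even if its weights depend on all of $A$ and $y$.

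**Proof.** For an admissible tuple with $c_0=0$, write

$$U=t+RZ=(\sigma g+\tau Z)+\big(t-\sigma g+(R-\tau)Z\big).$$

The first bracket has conditional second moment one given $y$. The second has second moment at most $1/\alpha$. Hence $\varrho=\mathbb E[U^2\mid y]^{1/2}$ satisfies $\|\varrho-1\|_2\le\alpha^{-1/2}$. By the convexity used in (3), the cost is at least

$$\|\operatorname{dist}(\varrho,I_y)\|_2\ge\kappa-\alpha^{-1/2}.$$

For the reverse inequality, take $c_0=\sigma=0$, $t=0$, $\tau=1$ and an independent sign $Z$. Put

$$R=1+\min\{1,1/(\kappa\sqrt\alpha)\}\,(p-1),\tag{17}$$

where $p$ is the point of $I_y$ nearest to $1$. This tuple is admissible and has cost $(\kappa-\alpha^{-1/2})_+$.

(i) We have $\hat\kappa\to\kappa$ and $\sum_i(r_i-1)^2=n$. The weights are independent of $D$. Interlacing and Lemma 2 give

$$\lambda_2\ge\frac1m\sum_iw_ir_i^2-o(1),\qquad\text{so}\qquad\lambda_2-\bar\lambda\ge\Theta-o(1).$$

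Since $w_i>-1$, we have $\lambda_1\ge-\|A\|^2/m=-(1+\alpha^{-1/2})^2-o(1)$. Since $w_ir_i^2=r_i(1-r_i)\le\frac14$, we have $\bar\lambda\le\frac14$ w.h.p. Substitute these bounds into

$$\frac{\lambda_2-\bar\lambda}{(\lambda_2-\bar\lambda)+(\bar\lambda-\lambda_1)}.$$

(ii) Apply Proposition 1(a) to the tuple (17) with small accuracy $\varepsilon$, and put $X=EE^{\mathsf T}/k$. Then $\operatorname{tr}X=1$, $Xx=0$ and $\|X\|=1/k$. By (14),

$$\|AE-\operatorname{diag}(R_{\iota_i})H\|_F/\sqrt k\le\varepsilon_1\sqrt m.$$

The rows of $H/\sqrt k$ have norms $1+o(1)$, uniformly. Hence the numbers $(a_i^{\mathsf T}Xa_i)^{1/2}$ are within $\varepsilon_1+o(1)$ of $R_{\iota_i}$ in root mean square. Here $T=0$, and we take $T_\iota=0$. Convexity and (12) give

$$\|\operatorname{dist}(R_\iota,I_{\bar y})\|_2\le\Lambda_\alpha(0)+4\varepsilon_1.$$

Undoing the quantization proves (16) for small $\varepsilon$.

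(iii) Fix $\rho_0>0$ and an integer $P$. Use Proposition 1 for the tuple (17), with accuracy less than $\delta-\Lambda_\alpha(0)$, and with $H=[H_1,\dots,H_P]$ consisting of $P$ blocks of equal width. Place the samples of the testing problem in a uniformly random block $j$. Fill the other blocks with independent standard entries. Split $E=[E_1,\dots,E_P]$ accordingly.

Run the initializer, and accept if

$$\mathcal E\text{ holds},\qquad\rho\ge\rho_0,\qquad|E_j^{\mathsf T}\hat x|^2<\rho_0.$$

In the planted case, w.h.p. either $\mathcal E$ fails or $E_j\xi$ is $\delta$-consistent. In the latter event, Definition 1 gives $|E_j^{\mathsf T}\hat x|^2\ge\rho$. So the test accepts with probability $o(1)$. By Hypothesis H, the same holds in the null case.

In the null case, $j$ is independent of $(E,\hat x)$, so $\mathbb E|E_j^{\mathsf T}\hat x|^2\le1/P$. Therefore

$$\limsup_{n\to\infty}\Pr(\rho\ge\rho_0)\le\frac1{P\rho_0}.$$

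Let $P\to\infty$. ∎

## 4. Numerical Results

The numbers in this section are evaluations of (2), not simulations. Let $b=|s|$ be a noiseless amplitude. As $\delta\downarrow0$, the threshold of Theorem 2 tends to $1/\kappa^2$.

**Table 1.** Thresholds for certified initialization at vanishing tolerance.

| Information recorded | $\kappa^2$ | $1/\kappa^2$ |
|---|---|---|
| The value $b$ | $2-2\sqrt{2/\pi}=0.4042$ | 2.47 |
| Only the upper bound, $I=[0,b]$ | $\mathbb E(1-b)_+^2=0.2536$ | 3.94 |
| Only the lower bound, $I=[b,\infty)$ | $\mathbb E(b-1)_+^2=0.1507$ | 6.64 |
| Whether $b\le1/3$ | $\frac49\Pr(b\le1/3)=0.1161$ | 8.62 |
| Whether $b\ge1.9$ | $0.81\Pr(b\ge1.9)=0.0465$ | 21.5 |
| Both of these tests | $0.1626$ | 6.15 |

The last three rows use the kinds of information used by the null vector, maximal correlation and composite methods, respectively. The reciprocal threshold of the composite method is the sum of the other two.

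The barrier in the first row is computational. Applying (6) to a set of approximate solutions shows that, w.h.p.,

$$\min_{|z|=1,\ z\perp x}L(z)\ge\sqrt{2-4/\pi}-\alpha^{-1/2}-o(1),$$

because $\mathbb E(|g|-|s|)^2=2-4/\pi$. The bound is positive for $\alpha>1.38$. Thus, for $1.38<\alpha<2.47$ and small $\delta>0$, every $\delta$-consistent vector is correlated with $x$. A spectral method also finds a vector correlated with $x$ in this range [5]. Yet, under Hypothesis H, no efficient initializer can certify a positive correlation there.

## 5. Conclusions

For real Gaussian measurements, the two constraints (5) describe the misfit that can be certified in polynomial time relative to the signal, at every correlation level. The certifier is unconditional, and its optimality rests on Hypothesis H. For interval data, a composite spectral matrix reaches the first threshold at which any positive correlation can be certified.

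Three questions remain open here. We do not treat complex or Fourier measurements. We do not determine the best certified $\rho$ above the threshold when the algorithm must choose its own reference vector. Finally, the order of Algorithm 2 depends on the requested accuracy, and we do not know for which misfits order zero already attains the whole curve.

## Appendix A. Proof of Lemma 7

Let $O_l$ be an independent Haar matrix of size $N'-lk$, and put

$$Y_l=[C_{l+1},\dots,C_K,\Pi_KG_\infty]\,O_l.$$

We prove the following by downward induction on $l$. Given the auxiliary variables and $(G_j,S_j)_{j\le l}$, the matrix $Y_l$ has the law of $\Pi_l$ times a standard matrix. This is clear for $l=K$.

Condition on the variables up to step $l-1$, which determine $Q_l$. By invariance of Haar measure, $Y_{l-1}$ has the law of $[C_l,Y_l]O_{l-1}$. By the induction hypothesis, this has the law of

$$Q_l[S_l,0]\,O_{l-1}+\Pi_l[G_l,G']\,O_{l-1},$$

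where $G'$ is an independent standard matrix. By the polar decomposition of a Gaussian matrix, $[S_l,0]O_{l-1}$ is standard. The matrix $[G_l,G']O_{l-1}$ is standard and independent of $(S_l,O_{l-1})$.

Since $\Pi_{l-1}=Q_lQ_l^{\mathsf T}+\Pi_l$ is an orthogonal decomposition, the sum has the law of $\Pi_{l-1}$ times a standard matrix. The case $l=0$ is the lemma. ∎

## Appendix B. Low-Degree Evidence for Hypothesis H

The following calculation is standard; compare [9,15]. It is not used in the proofs above.

Let $\mathcal L^{\le d_0}$ be the projection of the likelihood ratio onto functions that have degree at most $d_0$ in the vectors $h$ and depend arbitrarily on the types. Let $\psi_l(\iota)$ be the mean of the $l$-th normalized Hermite polynomial under $\nu_\iota$. Then $\psi_1=\psi_2=0$. Cramér's bound for Hermite polynomials gives $\mathbb E\psi_l^2\le K$ for a constant $K$.

With $n_0=\lfloor Ck\rfloor$ samples and independent uniform unit vectors $\xi,\xi'$, Hermite orthogonality gives

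$$\|\mathcal L^{\le d_0}\|_2^2=\sum_{d\le d_0}\mathbb E\langle\xi,\xi'\rangle^d\;[t^d]\Big(1+\sum_{l\ge3}\mathbb E\psi_l^2\,t^l\Big)^{n_0}.$$

For $1\le d\le n_0/8$, evaluate the series at $t=(d/n_0)^{1/3}$. This bounds its coefficient by $e^{2Kd}(n_0/d)^{d/3}$. The spherical moment vanishes for odd $d$ and is at most $(d/k)^{d/2}$ for even $d$.

The term of degree $d$ is therefore at most $\big(C'(d/k)^{1/6}\big)^d$. For $d_0=\zeta k$ with $\zeta$ small, dominated convergence gives $\|\mathcal L^{\le d_0}\|_2^2=1+o(1)$.

## References

1. Chen, P.; Fannjiang, A.; Liu, G.R. Phase retrieval by linear algebra. *SIAM J. Matrix Anal. Appl.* **2017**, *38*, 854–868.
2. Wang, G.; Giannakis, G.B.; Saad, Y.; Chen, J. Phase retrieval via reweighted amplitude flow. *IEEE Trans. Signal Process.* **2018**, *66*, 2818–2833.
3. Luo, Q.; Lin, S.; Wang, H. A composite initialization method for phase retrieval. *Symmetry* **2021**, *13*.
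4. Lu, Y.M.; Li, G. Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference* **2020**, *9*, 507–541.
5. Mondelli, M.; Montanari, A. Fundamental limits of weak recovery with applications to phase retrieval. arXiv:1708.05932.
6. Luo, W.; Alghamdi, W.; Lu, Y.M. Optimal spectral initialization for signal recovery with applications to phase retrieval. arXiv:1811.04420.
7. Candès, E.J.; Li, X. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. *Found. Comput. Math.* **2014**, *14*, 1017–1026.
8. Abbasi, E.; Salehi, F.; Hassibi, B. Universality in learning from linear measurements. arXiv:1906.08396.
9. Bandeira, A.S.; Kunisky, D.; Wein, A.S. Computational hardness of certifying bounds on constrained PCA problems. arXiv:1902.07324.
10. Montanari, A.; Zhou, K. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. Preprint, 2022.
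11. Montanari, A.; Zhou, K. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? Preprint, 2024.
12. Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*; Lecture Notes in Mathematics 1317; Springer, 1988; pp. 84–106.
13. Barak, B.; Raghavendra, P.; Steurer, D. Rounding semidefinite programming hierarchies via global correlation. In *Proceedings of FOCS*, 2011.
14. Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.* **2014**, *325*, 333–366.
15. Damian, A.; Pillaud-Vivien, L.; Lee, J.D.; Bruna, J. Computational-statistical gaps in Gaussian single-index models. In *Proceedings of COLT*, 2024.
16. Zadik, I.; Song, M.J.; Wein, A.S.; Bruna, J. Lattice-based methods surpass sum-of-squares in clustering. In *Proceedings of COLT*, 2022.
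17. Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
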